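# THE FAN–SIMONS TWO-FUNCTION MINIMAX THEOREM FAILS FOR A NONLINEAR MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem for one bounded function remains true when the arithmetic mean in the convexity hypotheses is replaced by any continuous, symmetric, strictly increasing mean. We show that the two-function theorem of Fan and Simons does not, even if the same mean is used for both functions. The mean in our counterexample is arbitrarily close to the arithmetic mean in Lipschitz norm, and is smooth outside a subset of the diagonal of arbitrarily small dimension. For continuous functions on compact spaces, we then determine all ways of placing two functions in the convexity and concavity hypotheses that give a minimax inequality for every such mean. Each of them, including the mixed type of Lin–Quan and Cheng–Lin, reduces to the theorem for one function.

2020 *Mathematics Subject Classification*: Primary 49K35; Secondary 26E60, 52A30.
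*Key words and phrases*: Minimax theorem, two functions, nonlinear mean.

Consider real functions $f\le g$ on a product $X\times Y$ of nonempty sets. We study the inequality

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y),\tag{$*$}$$

which for $f=g$ amounts to the minimax equality.

By a *mean* we understand a continuous symmetric function $M:\mathbb R^2\to\mathbb R$, strictly increasing in each variable, with $M(u,u)=u$. The arithmetic mean is denoted by $\mathcal A$. A function $h:X\times Y\to\mathbb R$ is *$M$-concave on $X$* if for any $x_1,x_2\in X$ there is $x_0\in X$ with

$$h(x_0,\cdot)\ge M\big(h(x_1,\cdot),h(x_2,\cdot)\big)\quad\text{on }Y.$$

It is *$M$-convex on $Y$* if for any $y_1,y_2\in Y$ there is $y_0\in Y$ with

$$h(\cdot,y_0)\le M\big(h(\cdot,y_1),h(\cdot,y_2)\big)\quad\text{on }X.$$

We write usc for upper semicontinuous.

The theorems of Fan [3] and König [8] use arithmetic means. General means were introduced into the subject by Irle [5], and the next statement is a special case of Simons's upward-downward theorem.

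**Theorem A** [12]. *Let $X$ be compact, and let $h$ be bounded and usc on $X$. If $h$ is $M$-concave on $X$ and $N$-convex on $Y$ for some means $M$ and $N$, then*
$$\inf_{y\in Y}\sup_{x\in X}h(x,y)=\sup_{x\in X}\inf_{y\in Y}h(x,y).$$

Fan and Simons extended König's theorem in a different way, by dividing its hypotheses between two functions.

**Theorem B** [11, 13]. *Let $X$ be compact, $f\le g$, and $g$ usc on $X$. If $f$ is $\mathcal A$-convex on $Y$ and $g$ is $\mathcal A$-concave on $X$, then $(*)$ holds.*

In the terminology of Cheng and Lin [1, 2], Theorem B is of *type B*. A theorem in which $f$ is concave and $g$ is convex is of *type A*, and one in which both functions occur in the same hypothesis is of *mixed type*. Lin and Quan [9] found a nonlinear theorem of mixed type. Answering a question of Forgó and Joó [4], Cheng and Lin extended it to an upward-downward theorem, which contains the following.

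**Theorem C** [2]. *Let $X$ be compact, let $f\le g$ be bounded and usc on $X$, and let $M$ be a mean. Suppose that*

(C1) *for any $x_1,x_2\in X$ there is $x_0\in X$ with $f(x_0,\cdot)\ge M(f(x_1,\cdot),g(x_2,\cdot))$;*

(C2) *for any $y_1,y_2\in Y$ there is $y_0\in Y$ with $g(\cdot,y_0)\le M(f(\cdot,y_1),g(\cdot,y_2))$.*

*Then $(*)$ holds.*

Other two-function theorems may be found in [1, 4, 7, 14].

Theorems A and C thus hold for all means, and one would like to say the same of Theorem B. An example of Joó and Kassay [6] shows that the means for $f$ and for $g$ cannot be chosen independently of each other; see [2, Remark 3]. This leaves the basic case in which one mean serves for both functions. A change of scale extends Theorem B to every quasi-arithmetic mean $\varphi^{-1}(\mathcal A(\varphi(u),\varphi(v)))$. Our main result is that it does not extend to all means, even to those very near $\mathcal A$.

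**Theorem 1.** *Let $0<\epsilon<1/2$. There exist a mean $M$, compact sets $X,Y\subset\mathbb R$, and continuous functions $f\le g$ on $X\times Y$ such that $f$ is $M$-convex on $Y$, $g$ is $M$-concave on $X$, and*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)>\sup_{x\in X}\inf_{y\in Y}g(x,y).$$
*Moreover,*

(i) *$M-\mathcal A$ is $\epsilon$-Lipschitz in each variable;*

(ii) *$M$ is $C^\infty$ outside $\{(r,r):r\in\Lambda\}$, where $\Lambda\subset\mathbb R$ is compact and has Hausdorff dimension at most $\epsilon$.*

Without (i) and (ii), the failure can be almost total, and it occurs near every mean.

**Corollary.** (a) *For $0<\epsilon<1/2$ there are a Lipschitz mean $M$ and continuous $f\le g$ on a compact $X\times Y$, with values in $[0,1]$, such that $f$ is $M$-convex on $Y$, $g$ is $M$-concave on $X$, and*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)=1-\epsilon,\qquad\sup_{x\in X}\inf_{y\in Y}g(x,y)=\epsilon.$$

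(b) *Every mean is a locally uniform limit of means for which the analogue of Theorem B is false.*

Theorem 1 allows us to settle all the types at once. A *scheme* is a choice of each of the six letters $h_0,h_1,h_2,k_0,k_1,k_2$ as $f$ or $g$. With a mean $M$ it gives two hypotheses:

(X) for any $x_1,x_2\in X$ there is $x_0\in X$ with $h_0(x_0,\cdot)\ge M(h_1(x_1,\cdot),h_2(x_2,\cdot))$;

(Y) for any $y_1,y_2\in Y$ there is $y_0\in Y$ with $k_0(\cdot,y_0)\le M(k_1(\cdot,y_1),k_2(\cdot,y_2))$.

Call the scheme *valid for $M$* if (X) and (Y) imply $(*)$ for all compact $X,Y$ and all continuous $f\le g$.

**Theorem 2.** *A scheme is valid for every mean if and only if one of the following holds:*

(I) *all six letters are the same;*

(II) *$h_0=f$, and $h_1$ or $h_2$ is $g$;*

(III) *$k_0=g$, and $k_1$ or $k_2$ is $f$.*

*In case* (II) *there is a closed set $X^*\subset X$ such that $f$ and $g$ agree on $X^*\times Y$. Their common restriction satisfies the hypotheses of Theorem A, and has the same $\inf\sup$ and the same $\sup\inf$ as both $f$ and $g$. The same is true in case* (III)*, with a closed set $Y^*\subset Y$. Exactly one further scheme is valid for $\mathcal A$, namely that of Theorem B.*

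Thus every scheme that is valid for all means is a case of the one-function theorem.

We obtain Theorem 1 from Propositions 1 and 2 and a Lemma. The idea is to find a mean that commutes, on suitable intervals, with two decreasing maps $\kappa$ and $\ell$ that have different fixed points. The map $\kappa$ is linear, and $\ell$ is affine except for one slight bend. We add a bump to $\mathcal A$ to compensate for the bend, and then add all the affine copies of the bump that the two commutation relations demand. The parameters are chosen so that these copies never overlap. The copies are indexed by a graph directed system in the sense of [10], and their disjointness comes from the usual ping-pong argument.

Fix $0<\epsilon<1/2$ and put $\eta=\epsilon/5$. Let $n\ge20(1+4/\eta)$; a further lower bound on $n$ will be imposed in Proposition 2. Set

$$a=1+\frac{2+2n^{-2}}{\eta},\qquad b=-n^2a,\qquad c=-na-\frac2n,\qquad d=n^3a+2n.$$

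Then $21<a\le n/20$ and $b<c<0<a<d$. Choose a $C^\infty$ function $\rho$ with $0\le\rho'\le1$, such that $\rho(u)=0$ for $u\le1/2$ and $\rho(u)=u-1$ for $u\ge3/2$. Define

$$\kappa(u)=-n^2u,\qquad\ell(u)=n\big(2-u-\eta\rho(u)\big).$$

These are decreasing diffeomorphisms of $\mathbb R$, and $n\le|\ell'|\le n(1+\eta)$. Since $\eta a=2+\eta+2n^{-2}$, we have

$$\kappa(a)=b,\qquad\kappa(c)=d,\qquad\ell(a)=c,\qquad\ell(b)=d.\tag{1}$$

The fixed point of $\kappa$ is $0$. As $\ell(3/2)>3/2$ and $\ell(2)<0$, the fixed point $\alpha$ of $\ell$ lies in $(3/2,2)$.

The bend of $\ell$ is contained in $Z=[1/2,3/2]$. Its image is

$$Z'=\ell(Z)=\big[n(1-\eta)/2,\ 3n/2\big].$$

We use four affine maps,

$$S_1=\kappa,\qquad S_2=\kappa^{-1},\qquad S_3(u)=\frac{2+\eta-u/n}{1+\eta},\qquad S_4(u)=n(2-u).$$

Note that $\ell=S_4$ on $(-\infty,1/2]$ and $\ell=S_3^{-1}$ on $[3/2,\infty)$. We also use five open intervals,

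$$W_1=(-3n^2a,\ -3n^2/2),\qquad W_2=(-3na-2/n,\ 1/2),\qquad W_3=(3/2,\ 3a),$$

$$W_4=(3n/2,\ 3n^3a+2n),\qquad W_0=(-n^2/2,\ 3n^3a+2n).$$

Finally, consider the directed graph on $\{0,1,2,3,4\}$ whose arrows are

$$3\to1;\qquad0\to2,\ \ 2\to2,\ \ 3\to2,\ \ 4\to2;\qquad2\to3,\ \ 3\to3;\qquad1\to4,\ \ 2\to4.$$

**Proposition 1.** *The intervals $W_1,W_2,Z,W_3,Z',W_4$ are pairwise disjoint and lie on the line in this order. Moreover $[2c,2d]\subset W_0$, and $S_i(W_j)\subset W_i$ whenever $j\to i$.*

*Proof.* From $a\le n/20$ and $\eta<1/10$ we get

$$3na+2/n<n^2/2,\qquad3a<n(1-\eta)/2.$$

These give the first assertion and the inclusion $W_2\cup W_3\cup W_4\subset W_0$. Also $2c>-n^2/2$ and $2d<3n^3a+2n$.

Direct substitution gives $S_1(W_3)=W_1$ and $S_2(W_0)=W_2$. It also shows that $S_4$ maps $(-3n^2a,1/2)$, which contains $W_1\cup W_2$, onto $W_4$. Lastly, $S_3$ is decreasing, and

$$S_3(3a)>S_3\big(n(1-\eta)/2\big)=\frac32,\qquad S_3(-3na-2/n)=\frac{(3+\eta)a}{1+\eta}<3a.$$

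Hence $S_3(W_2\cup W_3)\subset W_3$. ■

We now define the bump. Put

$$D(u,v)=\ell\big(\mathcal A(\ell^{-1}(u),\ell^{-1}(v))\big)-\mathcal A(u,v).$$

Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[c,d]$, vanishes outside $[2c,2d]$, and satisfies $|u\chi'(u)|\le4$. Let

$$e(u,v)=\chi(u)\chi(v)D(u,v).$$

This function is smooth and symmetric, and it vanishes on the diagonal. If $u$ and $v$ are both at most $\min Z'$, or both at least $\max Z'$, then $D(u,v)=0$. So $e$ is supported in the compact set

$$Q=\{(u,v)\in[2c,2d]^2:\text{ the closed segment from }u\text{ to }v\text{ meets }Z'\}.$$

For an invertible affine map $S$ with slope $S'$, and a function $E$ on $\mathbb R^2$, write

$$(S_*E)(u,v)=S'\,E(S^{-1}u,S^{-1}v).$$

This operation is linear in $E$ and preserves the supremum of $|\partial E/\partial u|$. It satisfies

$$S\big((\mathcal A+E)(u,v)\big)=(\mathcal A+S_*E)(Su,Sv).\tag{2}$$

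A *path* is a sequence $w:0\to i_1\to\dots\to i_m$ with $m\ge0$. Its *type* is its last vertex. No arrow enters $0$, so the trivial path is the only one of type $0$. Put

$$S_w=S_{i_m}\circ\dots\circ S_{i_1},\qquad e_w=(S_w)_*e,\qquad Q_w=(S_w\times S_w)(Q),$$

where $S_w$ is the identity for $m=0$. Then $e_w$ is supported in $Q_w$.

**Proposition 2.** *The sets $Q_w$ are pairwise disjoint. If $n$ is large enough, then*
$$M=\mathcal A+\sum_we_w$$
*is a mean with properties* (i) *and* (ii) *of Theorem 1.*

*Proof.* By Proposition 1, $Q_w\subset W_i^2$ when $w$ has type $i$. The five sets $Q,W_1^2,\dots,W_4^2$ are pairwise disjoint, so paths of different types have disjoint sets $Q_w$. If two distinct paths have the same type $i$, then $i\ne0$. Deleting their last arrows gives two shorter distinct paths. Since $S_i$ is injective, disjointness follows by induction. In particular, at most one term of $\sum e_w$ is nonzero at any point.

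Next we estimate $e$. The ratio of any two values of $\ell'$ lies between $(1+\eta)^{-1}$ and $1+\eta$, so $|\partial D/\partial u|\le\eta/2$. Let $\hat v$ be the point of $Z'$ nearest to $v$. Then $D(\hat v,v)=0$. If $\chi'(u)\ne0$, then $|u|\ge|c|>\hat v>0$, and hence

$$|D(u,v)|\le\frac\eta2|u-\hat v|\le\eta|u|.$$

It follows that $|\partial e/\partial u|\le\eta/2+4\eta<\epsilon$ everywhere. The same bound holds for each $e_w$. It also holds for each finite sum of the $e_w$, because their supports are compact and disjoint. Passing to the pointwise limit and using symmetry, we obtain (i). As $\epsilon<1/2$, the function $M$ is continuous and strictly increasing in each variable. It is symmetric and $M(u,u)=u$, so it is a mean.

It remains to prove (ii). For $m\ge1$, let $\mathcal J_m$ be the finite family of intervals

$$S_{i_m}\circ\dots\circ S_{i_1}(\overline{W_j}),\qquad j\to i_1\to\dots\to i_m,\quad j\ne0.$$

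Their unions $\Lambda_m$ form a decreasing sequence of compact sets. Let $\Lambda=\bigcap_m\Lambda_m$.

Put $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(n^2,n,1,n^3)$. For $1\le i,j\le4$, put $r_{ji}=|S_i'|\lambda_j/\lambda_i$ if $j\to i$, and $r_{ji}=0$ otherwise. Then

$$r_{31}=r_{14}=r_{42}=1,\qquad r_{23}=(1+\eta)^{-1},$$

and all other $r_{ji}$ are at most $1/n$. As $n\to\infty$, the matrix $P=(r_{ji}^{\,\epsilon})$ therefore tends to a weighted cyclic permutation matrix of spectral radius $(1+\eta)^{-\epsilon/4}<1$. Fix $n$ so large that $P$ has spectral radius less than $1$.

The factors $\lambda_j/\lambda_i$ telescope along a sequence of arrows. Hence $\sum_{J\in\mathcal J_m}|J|^\epsilon$ is at most a constant, independent of $m$, times the sum of the entries of $P^m$. It therefore tends to $0$. Thus $\Lambda$ has Hausdorff dimension at most $\epsilon$, and the greatest length of a member of $\mathcal J_m$ tends to $0$.

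If $w$ has more than $m$ arrows, then $Q_w\subset J^2$ for some $J\in\mathcal J_m$. A point outside $\{(r,r):r\in\Lambda\}$ is, for large $m$, outside the closed set $\bigcup_{J\in\mathcal J_m}J^2$. Near such a point $\sum e_w$ is a finite sum, and so $M$ is $C^\infty$ there. ■

**Lemma.** *The mean of Proposition 2 satisfies*

$$\kappa(M(u,v))=M(\kappa(u),\kappa(v))\quad\text{for }u,v\in[c,a],\tag{3}$$

$$\ell(M(u,v))=M(\ell(u),\ell(v))\quad\text{for }u,v\in[b,a].\tag{4}$$

*Proof.* Let $E_i$ be the sum of the $e_w$ over the paths of type $i$. Then $M=\mathcal A+E_0+\dots+E_4$. The function $E_0=e$ vanishes outside $Q$, and for $i\ge1$ the function $E_i$ vanishes outside $W_i^2$. Sorting the paths by their last arrows gives

$$\begin{aligned}E_1&=(S_1)_*E_3,&E_2&=(S_2)_*(E_0+E_2+E_3+E_4),\\E_3&=(S_3)_*(E_2+E_3),\qquad&E_4&=(S_4)_*(E_1+E_2).\end{aligned}\tag{5}$$

The interval $[c,a]$ misses $W_1$, $Z'$ and $W_4$, so $M=\mathcal A+E_2+E_3$ on $[c,a]^2$. Since $\kappa=S_1=S_2^{-1}$, the first line of (5) gives

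$$\kappa_*(E_2+E_3)=E_0+E_1+E_2+E_3+E_4.$$

Now (3) follows from (2).

To prove (4), let $u,v\in[b,a]$. By (1), $\ell(u),\ell(v)\in[c,d]$. There are three cases.

Suppose that $u,v<1/2$. Then $\ell$ agrees with $S_4$ at $u$, $v$ and $M(u,v)$, and $M=\mathcal A+E_1+E_2$ at $(u,v)$. Both $\ell(u)$ and $\ell(v)$ exceed $\max Z'$, so $M=\mathcal A+E_4$ at $(\ell(u),\ell(v))$. Hence (4) follows from (2) and (5).

Suppose that $u,v>3/2$. Then $\ell$ agrees with $S_3^{-1}$ at $u$, $v$ and $M(u,v)$. Since $u,v\le a<\min Z'$, we have $M=\mathcal A+E_3$ at $(u,v)$. Both $\ell(u)$ and $\ell(v)$ lie in $[c,\min Z')$, so $M=\mathcal A+E_2+E_3$ at $(\ell(u),\ell(v))$. Again (4) follows from (2) and (5).

In the remaining case the segment from $u$ to $v$ meets $Z$. It is then contained in none of $W_1,\dots,W_4$, and it misses $Z'$. Thus $M(u,v)=\mathcal A(u,v)$. The segment from $\ell(u)$ to $\ell(v)$ meets $Z'$, so $E_1,\dots,E_4$ vanish at $(\ell(u),\ell(v))$. As $\chi=1$ on $[c,d]$,

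$$M(\ell(u),\ell(v))=(\mathcal A+D)(\ell(u),\ell(v))=\ell(\mathcal A(u,v))=\ell(M(u,v)).\qquad■$$

*Proof of Theorem 1.* Let $M$ be the mean of Proposition 2. Put $p_1=a+1$, $p_2=a+2$, and

$$X=[c,a]\cup\{p_1,p_2\},\qquad Y=[b,a]\cup\{p_1,p_2\}.$$

Let $\xi:X\to[c,a]$ and $\zeta:Y\to[b,a]$ be the identity on the respective intervals, with

$$\xi(p_1)=a,\qquad\xi(p_2)=c,\qquad\zeta(p_1)=a,\qquad\zeta(p_2)=b.$$

Define

$$f(x,y)=\begin{cases}\zeta(y),&x=p_1,\\ \ell(\zeta(y)),&x=p_2,\\ b,&x\in[c,a],\end{cases}\qquad\quad g(x,y)=\begin{cases}\xi(x),&y=p_1,\\ \kappa(\xi(x)),&y=p_2,\\ d,&y\in[b,a].\end{cases}$$

Both functions are continuous and take values in $[b,d]$. By (1), on $\{p_1,p_2\}^2$ both are given by the matrix

$$\begin{pmatrix}a&b\\c&d\end{pmatrix}.$$

At every other point, $f=b$ or $g=d$. Hence $f\le g$.

Given $x_1,x_2\in X$, take $x_0=M(\xi(x_1),\xi(x_2))\in[c,a]$. By (3),

$$g(x_0,\cdot)=M(g(x_1,\cdot),g(x_2,\cdot)).$$

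Given $y_1,y_2\in Y$, take $y_0=M(\zeta(y_1),\zeta(y_2))\in[b,a]$. By (4),

$$f(\cdot,y_0)=M(f(\cdot,y_1),f(\cdot,y_2)).$$

So $g$ is $M$-concave on $X$ and $f$ is $M$-convex on $Y$. Finally, $\kappa$ and $\ell$ are decreasing with fixed points $0$ and $\alpha$. Therefore

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)=\min_{b\le v\le a}\max\{v,\ell(v)\}=\alpha>\frac32,$$

$$\sup_{x\in X}\inf_{y\in Y}g(x,y)=\max_{c\le u\le a}\min\{u,\kappa(u)\}=0.\qquad■$$

*Proof of Corollary.* If $\theta$ is an increasing homeomorphism of $\mathbb R$, then $\theta\circ f$ and $\theta\circ g$ give a counterexample for the mean $\theta(M(\theta^{-1}(u),\theta^{-1}(v)))$. For (a), take $\theta$ piecewise affine, with finitely many pieces, sending $b,0,\alpha,d$ to $0,\epsilon,1-\epsilon,1$.

For (b), let $M_0$ be any mean and let $\delta>0$. An affine $\theta$ gives a mean $M_1$ and a counterexample for $M_1$ with values in $[0,\delta]$. Let $\pi(u)$ be the point of $[0,\delta]$ nearest to $u$, let $\tau(u)=u-\pi(u)$, and put

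$$M_\delta(u,v)=M_0(\tau(u),\tau(v))+M_1(\pi(u),\pi(v)).$$

The functions $\tau$ and $\pi$ are continuous and nondecreasing, and their sum is the identity. Hence $M_\delta$ is a mean. It equals $M_1$ on $[0,\delta]^2$, so the counterexample applies to it. As $\delta\to0$, $M_\delta\to M_0$ locally uniformly. ■

For Theorem 2 we need to know what a mixed hypothesis implies. We work under condition (i) of the theorem in [2], which is weaker than (C1).

**Proposition 3.** *Let $X$ be compact and let $f\le g$ be usc on $X$. Suppose that for any $x_1,x_2\in X$ and any finite $F\subset Y$ there is $x_0\in X$ with*
$$f(x_0,y)\ge\min\{f(x_1,y),g(x_2,y)\}\quad\text{for }y\in F,$$
*the inequality being strict whenever $f(x_1,y)\ne g(x_2,y)$. Then for every $x\in X$ there is $x^*\in X$ such that*
$$f(x^*,\cdot)=g(x^*,\cdot)\ge g(x,\cdot)\quad\text{on }Y.$$

*Proof.* Fix $x_2\in X$ and a finite $F\subset Y$. Let $x_1$ maximize the usc function

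$$x\mapsto\sum_{y\in F}\min\{f(x,y),g(x_2,y)\},$$

and let $x_0$ be given by the hypothesis. No term of the sum is smaller at $x_0$ than at $x_1$. If $f(x_1,y)<g(x_2,y)$ for some $y\in F$, then that term is strictly larger at $x_0$, which is impossible. Thus $f(x_1,\cdot)\ge g(x_2,\cdot)$ on $F$. By compactness,

$$\text{for each }x_2\in X\text{ there is }x'\in X\text{ with }f(x',\cdot)\ge g(x_2,\cdot)\text{ on }Y.\tag{6}$$

Order the functions $g(z,\cdot)$, $z\in X$, pointwise. The sets $\{z'\in X:g(z',\cdot)\ge g(z,\cdot)\}$ are closed and nonempty, so by compactness every chain has an upper bound. By Zorn's lemma there is a maximal function $g(\bar x,\cdot)\ge g(x,\cdot)$. By (6) there is $x^*$ with

$$g(x^*,\cdot)\ge f(x^*,\cdot)\ge g(\bar x,\cdot).$$

Maximality forces equality throughout. ■

*Proof of Theorem 2.* In case (I), apply Theorem A to the one function that occurs, and use $f\le g$.

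In case (II), hypothesis (X) implies (C1), because $f\le g$ and $M$ is symmetric and increasing. So Proposition 3 applies. The set

$$X^*=\{x\in X:f(x,\cdot)=g(x,\cdot)\}$$

is closed and contains every $x^*$. Let $h$ be the common restriction of $f$ and $g$ to $X^*\times Y$. By (Y), $h$ is $M$-convex on $Y$. By (X), with $x_0$ replaced by $x_0^*$, it is $M$-concave on $X^*$. Since

$$f(x,\cdot)\le g(x,\cdot)\le h(x^*,\cdot)\quad\text{for all }x\in X,$$

the three functions $f,g,h$ have the same $\inf\sup$ and the same $\sup\inf$. Theorem A, applied to $h$, gives $(*)$.

Case (III) follows by *duality*: interchange $X$ and $Y$, and replace $f$, $g$, $M(u,v)$ by $-g$, $-f$, $-M(-u,-v)$. This preserves $(*)$ and $\mathcal A$, and interchanges (II) and (III).

Now consider a scheme satisfying neither (II) nor (III). Up to the order of the last two entries,

$$(h_0;h_1,h_2)\in\{(f;f,f),\ (g;g,g),\ (g;f,g),\ (g;f,f)\},$$

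$$(k_0;k_1,k_2)\in\{(f;f,f),\ (g;g,g),\ (f;f,g),\ (f;g,g)\}.$$

We first show that the last two choices in each list are not valid for $\mathcal A$. Let $X$ be the simplex of probability vectors in $\mathbb R^3$. Let $Y$ be the disjoint union of $\{1,2,3\}$ and $T=\{q\in X:\max_jq_j\ge1/2\}$. For $j\in\{1,2,3\}$ and $q\in T$, put

$$f(x,j)=g(x,j)=x_j,\qquad f(x,q)=\langle x,q\rangle,\qquad g(x,q)=1.$$

Then $f\le g$, and both functions are affine in $x$. So all four forms of (X) hold for $\mathcal A$.

The form $(f;f,g)$ of (Y) also holds. Indeed, write $f(\cdot,y_1)=\langle\cdot,q\rangle$ with $q\in T$. If $y_2=j$, let $y_0\in T$ be the midpoint of $q$ and the $j$-th vertex of $X$. If $y_2\in T$, let $y_0=y_1$. The weaker form $(f;g,g)$ follows.

However, $\inf\sup f=1/2$ and $\sup\inf g=1/3$. This excludes the last two choices in the second list. By duality, the last two choices in the first list are excluded as well.

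Four schemes remain. Two of them fall under (I), and the others are of types A and B.

Type A is not valid for $\mathcal A$. To see this, take

$$X=Y=\{(t,\sigma):\sigma=\pm1,\ 0\le\sigma t\le1\},$$

and for $x=(s,\sigma)$ and $y=(t,\tau)$ put

$$f(x,y)=2\tau s-1,\qquad g(x,y)=2\sigma t+1.$$

If $\sigma=\tau$, then $f\le1\le g$. If $\sigma\ne\tau$, then $f\le-1\le g$. Since $s$ and $t$ range over $[-1,1]$, $f$ is $\mathcal A$-concave on $X$ and $g$ is $\mathcal A$-convex on $Y$. But $\inf\sup f=1$ and $\sup\inf g=-1$.

Type B is valid for $\mathcal A$ by Theorem B, and it is not valid for the mean of Theorem 1. ■

**Remark** 1) If joint continuity is not required, the strategy sets in Theorem 1 can be intervals. Take $X=[c,a]$ and $Y=[b,a]$. Put $f(a,y)=y$, $f(c,y)=\ell(y)$, and $f=b$ elsewhere. Put $g(x,a)=x$, $g(x,b)=\kappa(x)$, and $g=d$ elsewhere. The same proof applies. Both functions are usc in $x$ and lower semicontinuous in $y$.

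2) For small $\epsilon$, part (a) of the Corollary cannot be combined with property (i). Suppose that $|M(u,v)-\mathcal A(u,v)|\le\epsilon|u-v|$ with $0<\epsilon\le1/10$. Let $X,Y$ be compact, and let $f\le g$ be continuous with values in $[0,1]$. If $f$ is $M$-convex on $Y$ and $g$ is $M$-concave on $X$, then

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)+10\epsilon.$$

The proof averages along a binary tree, as in the laws of large numbers of [15]. Given $\delta>0$, choose finite sets $X_0\subset X$ and $Y_0\subset Y$ that give uniform $\delta$-nets for the functions $f(x,\cdot)$ and $g(\cdot,y)$ respectively. Let $\omega$ be the value of the matrix game $f|_{X_0\times Y_0}$ in mixed strategies. Draw $2^m$ independent points of $Y_0$ from an optimal strategy, and combine them in pairs by $M$-convexity until one point $y$ remains.

For $x\in X_0$ we then have $f(x,y)\le U_m$. Here $U_0$ has values in $[0,1]$ and expectation at most $\omega$, and $U_{j+1}$ has the law of $\mathcal A(U_j,U_j')+\epsilon|U_j-U_j'|$, with $U_j'$ an independent copy of $U_j$. The Efron–Stein inequality gives

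$$\operatorname{Var}U_{j+1}\le2(1/2+\epsilon)^2\operatorname{Var}U_j\le0.72\operatorname{Var}U_j.$$

Also $\mathbb EU_{j+1}-\mathbb EU_j\le\epsilon\sqrt{2\operatorname{Var}U_j}$. Summing, we get $\mathbb EU_m\le\omega+4.8\epsilon$, while $\operatorname{Var}U_m\to0$. By Chebyshev's inequality, for large $m$ some outcome has $f(x,y)\le\omega+5\epsilon$ for all $x\in X_0$. Hence $\inf\sup f\le\omega+5\epsilon+\delta$. Since $g\ge f$, the dual argument gives $\sup\inf g\ge\omega-5\epsilon-\delta$.

3) Cheng and Lin [2, Remark 1] observed, with some surprise, that their hypotheses imply a minimax equality for $g$ alone. Proposition 3 explains this in their full generality. Give $X^*$ the weakest topology in which every $g(\cdot,y)$ is usc. If a family of sets $\{x:g(x,y)<r\}$ covers $X^*$, then it covers $X$, and so it has a finite subcover. By Alexander's subbase theorem, $X^*$ is compact. Their theorem therefore follows from its own special case $f=g$, applied on $X^*\times Y$. Theorem 2 shows in addition that, for continuous functions on compact spaces, either one of (C1) and (C2) is enough, provided the other variable satisfies any one of the forms of (X) or (Y).

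4) We have not characterized the individual means for which Theorem B remains true. In particular, we do not know whether the set $\Lambda$ in Theorem 1 can be taken countable.
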